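\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}

\title{A Note on a Direct Proof of Non-Negative $L_1$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian surface area controls the degree needed to approximate a set by polynomials under the Gaussian distribution.
Lee, Mehrotra, and Zampetakis showed that this remains true for \emph{non-negative} polynomials: for surface area $\Gamma$ and $L_1$-error $\eps$, degree $O((\Gamma^2/\eps^2)\log(1/\eps))$ suffices.
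Their proof imports two estimates, which rest on Ledoux's noise-sensitivity inequality and on Hermite analysis.

This note proves the theorem in about a page, starting from the definition of surface area and importing neither estimate.
The polynomial is the same as theirs.
Its analysis reduces to a difference of squares and two symmetries of a pair of Gaussian vectors.
\end{abstract}

\section{Introduction and Main Result}

A concept class can be learned agnostically by polynomial regression whenever its members are close in $L_1$ to polynomials of low degree \cite{KKMS08,KOS08}.
Some algorithms for learning from positive examples ask, in addition, that these polynomials never take negative values \cite{LMZ26b}.
Under the standard Gaussian measure $\gamma_d$ on $\R^d$, the degree needed for either task is bounded in terms of the following quantity.

\begin{definition}[Gaussian Surface Area \cite{KOS08}]
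For a Borel set $H\subseteq\R^d$ and $\delta>0$, let $S_\delta\coloneqq\{x\notin H:\dist(x,H)\le\delta\}$.
The \emph{Gaussian surface area} (GSA) of $H$ is
\[
  \Gamma(H)\coloneqq\liminf_{\delta\downarrow0}\frac{\gamma_d(S_\delta)}{\delta}\,.
\]
\end{definition}

\noindent
We give a direct proof of the main theorem of Lee, Mehrotra, and Zampetakis, stated here with an explicit constant.

\begin{theorem}[{Non-Negative $L_1$-Approximation \cite[Theorem 1]{LMZ26a}}]
\label{thm:main}
Let $H\subseteq\R^d$ be a Borel set with $\Gamma(H)\le\Gamma<\infty$, and let $\eps\in(0,1/2)$.
Then some polynomial $q\colon\R^d\to[0,\infty)$ satisfies
\[
  \E_{x\sim\gamma_d}\abs{q(x)-\mathds{1}_H(x)}\le\eps
  \qquad\text{and}\qquad
  \deg(q)\le\frac{64\,\Gamma^2}{\eps^2}\,\ln\frac4\eps\,.
\]
\end{theorem}

\noindent
For a class $\mathcal H$ of Borel sets, take $\Gamma=\sup_{H\in\mathcal H}\Gamma(H)$.
Since $\ln(4/\eps)\le3\ln(1/\eps)$, this gives the full bound $O((\Gamma^2/\eps^2)\log(1/\eps))$ of \cite{LMZ26a}.

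Beyond basic integration and Hilbert-space theory, the proof uses two textbook facts: Lipschitz functions on $\R^d$ are differentiable almost everywhere (Rademacher's theorem), and polynomials are dense in $L_2(\gamma_d)$.
We write $\norm{\cdot}_r$ for the norm of $L_r(\gamma_d)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\gamma_d)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X,Y\sim\gamma_d$ be independent, and consider the path and its velocity
\[
  X_s\coloneqq X\cos s+Y\sin s
  \qquad\text{and}\qquad
  X_s'=-X\sin s+Y\cos s\,.
\]
Comparing covariances shows that, for every $s$,
\begin{center}
(a) $(X_s,X_s')$ has the law of $(X,Y)$,\qquad and\qquad (b) $(X,X_s)$ has the law of $(X_s,X)$.
\end{center}
Fix $\theta\in[0,\pi/2]$ and an integer $t\ge0$.
Put $\rho\coloneqq\cos\theta$ and $Tf(x)\coloneqq\E f(x\cos\theta+Y\sin\theta)$.
Let $h\coloneqq\mathds{1}_H$ and $g\coloneqq Th$, and let $p$ be the orthogonal projection of $g$ onto the polynomials of degree at most $t$.
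We take $q\coloneqq p^2$, which is non-negative and has degree at most $2t$.

Both $g$ and $h$ take values in $[0,1]$, and $\norm{p}_2\le\norm{g}_2\le1$.
Since $h=h^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:squares}
  \norm{q-h}_1
  =\norm{(p-g)(p+g)+(g-h)(g+h)}_1
  \le2\norm{p-g}_2+2\norm{g-h}_1\,.
\end{equation}
Each of the two symmetries bounds one of these terms.

\paragraph{Symmetry (a) gives $\norm{g-h}_1\le\theta\,\Gamma$.}
The function $u(x)\coloneqq\max\{0,\,1-\dist(x,H)/\delta\}$ is $(1/\delta)$-Lipschitz, takes values in $[0,1]$, and equals $h$ outside $S_\delta$.
Every point outside $S_\delta$ is thus an extremum of $u$, so $\abs{\nabla u}\le\mathds{1}_{S_\delta}/\delta$ almost everywhere.
The map $s\mapsto u(X_s)$ is Lipschitz and, by Fubini's theorem, almost surely has derivative $\nabla u(X_s)\cdot X_s'$ for almost every $s$.
Using (a), and then $\E\abs{z\cdot Y}\le\abs{z}$ for fixed $z\in\R^d$, we get
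\[
  \E\abs{u(X_\theta)-u(X)}
  \le\int_0^\theta\E\abs{\nabla u(X_s)\cdot X_s'}\,ds
  =\theta\,\E\abs{\nabla u(X)\cdot Y}
  \le\theta\,\frac{\gamma_d(S_\delta)}{\delta}\,.
\]
Replacing $u$ by $h$ costs at most $\gamma_d(S_\delta)$ at each endpoint.
As $g(X)=\E[h(X_\theta)\mid X]$, it follows that
\[
  \norm{g-h}_1\le\E\abs{h(X_\theta)-h(X)}\le(\theta+2\delta)\,\frac{\gamma_d(S_\delta)}{\delta}\,.
\]
Now take the lower limit as $\delta\downarrow0$.

\paragraph{Symmetry (b) gives $\norm{p-g}_2\le\rho^{t+1}$.}
Applying Gram--Schmidt to the monomials, in order of degree, yields an orthonormal basis of $L_2(\gamma_d)$.
Let $v$ be a basis element of degree $k$.
By its definition, $T$ sends a monomial of degree $j$ to $\rho^j$ times itself plus terms of lower degree.
Hence $w\coloneqq Tv-\rho^kv$ and $Tw$ have degree less than $k$, and so both are orthogonal to $v$.
By (b), $T$ is self-adjoint, so
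\[
  \norm{w}_2^2=\langle v,Tw\rangle-\rho^k\langle v,w\rangle=0\,.
\]
Therefore $\langle g,v\rangle=\langle h,Tv\rangle=\rho^k\langle h,v\rangle$.
Summing over the basis and using $\norm{h}_2\le1$,
\[
  \norm{p-g}_2^2=\sum_{\deg v>t}\rho^{2\deg v}\langle h,v\rangle^2\le\rho^{2(t+1)}\,.
\]

\paragraph{Parameters.}
Take
\[
  t\coloneqq\left\lfloor\frac{32\,\Gamma^2}{\eps^2}\ln\frac4\eps\right\rfloor,
  \qquad
  \alpha\coloneqq\sqrt{\frac{2\ln(4/\eps)}{t+1}}\,,
  \qquad\text{and}\qquad
  \theta\coloneqq\min\left\{\alpha,\frac\pi2\right\}.
\]
Then $\theta\,\Gamma\le\alpha\Gamma\le\eps/4$.
Since $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$ and $\cos(\pi/2)=0$, we also have $\rho^{t+1}\le e^{-(t+1)\alpha^2/2}=\eps/4$.
So \eqref{eq:squares} gives $\norm{q-h}_1\le\eps$, and $\deg(q)\le2t$ is within the stated bound.
\end{proof}

\section{Discussion and Related Work}

The closest work is \cite{LMZ26a}, and the construction above belongs to its authors: their polynomial $\frac14(1+\Pi_{\le t}T_\rho(2h-1))^2$ equals our $q$.
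They square the smoothed and truncated approximant of Pesenti, Slot, and Wiedmer \cite{PSW26}, who adapted it from work of Feldman, Kothari, and Vondr\'ak on the hypercube \cite{FKV20}.
What this note simplifies is the analysis, in three places.

First, the bound on the smoothing error in \cite{LMZ26a} comes through a chain of three results.
The error is identified with a noise sensitivity in \cite{PSW26}.
Noise sensitivity is bounded by GSA in \cite[Corollary 14]{KOS08}.
That bound is deduced from an inequality of Ledoux \cite{Led94}, whose proof uses the Ornstein--Uhlenbeck generator, integration by parts, and a gradient estimate for the semigroup.
Here, one integration along the path $X_s$ replaces the whole chain, and it applies to every Borel set.
Second, the truncation bound is proved in \cite{PSW26} from the generating function of the Hermite polynomials.
Our basis consists of these same polynomials, but we need no formula for them.
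Third, \cite{LMZ26a} encodes $H$ by a $\pm1$-valued function and compares $q$ with the smoothed indicator.
This leaves a quadratic remainder to be estimated separately, and the comparison takes up most of their proof.
Comparing $q$ with the \emph{square} of the smoothed indicator reduces that part to the single line \eqref{eq:squares}.

The two devices that we use instead are classical.
Integration along $X_s$ is the rotation argument of Maurey and Pisier \cite{Pis86}.
It is known to give smoothing estimates of this kind for Gaussian functions of bounded variation (see, \emph{e.g.}, \cite{AF11,AFP20}), and the same path is used to study noise sensitivity in \cite{Kan11,KKO18}.
Diagonalizing a self-adjoint operator from its action on leading terms is familiar from the theory of Markov chains with polynomial eigenfunctions; see \cite{DKS08}.

Finally, \eqref{eq:squares} uses nothing about Gaussians.
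Under any probability measure with finite moments, suppose that an indicator is $\eps$-close in $L_1$ to a $[0,1]$-valued function, which is in turn $\eps$-close in $L_2$ to a polynomial of degree $t$.
Then \eqref{eq:squares} provides a non-negative polynomial of degree at most $2t$ with $L_1$-error at most $4\eps$.

\end{document}
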